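# Perfect Privacy for Markovian Sources via Halting States

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trajectory of a finite Markov chain is to be published with as few erasures as possible, in such a way that the output is independent of the initial state. Ye, Liu, Parag and El Rouayheb, building on work of Ye, Cho and El Rouayheb, showed that a sequential mechanism is optimal for this task and that it erases an initial window with an explicit length distribution. They also showed that, for transitively invariant chains, erasing up to a strong stationary time is optimal. We give a short, self-contained proof of these results. It rests on one observation: for each time $t$ and state $x$, there is a starting state from which the sequential mechanism never erases $x$ at time $t$. By privacy, this starting state determines the release probability for all the others, so the conditional distributions that define the mechanism never have to be tracked. On transitively invariant chains, the two mechanisms turn out to coincide.

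## I. Introduction

The owner of a Markov trajectory $X_0\to X_1\to\cdots\to X_N$ wants to publish it without disclosing anything about $X_0$. Entries may be erased but not altered. How many must be erased?

Ye, Liu, Parag and El Rouayheb [1] show that, for a chain with transition matrix $P$, the least possible expected number is

$$\sum_{t=0}^N\Big(1-\sum_x\min_u P^t(u,x)\Big).$$

It is attained by the Sequential Markov Redaction (SMR) mechanism, which erases a random initial window. For transitively invariant chains it is also attained by erasing up to a strong stationary time (SST).

The lower bound is easy. A private mechanism outputs $x$ at time $t$ with the same probability from every starting state $u$, and this probability is at most $P^t(u,x)$. The work in the existing proofs lies in showing that the mechanisms meet this bound.

In this paper we remove that work. The bound is met as soon as there is one starting state from which $x$ is never erased at time $t$. The SMR-mechanism can erase only when it has erased everything so far. After that single history, its release probability is a ratio of the form $\min_w f(w)/f(u)$, which equals $1$ when $u$ minimizes $f$. We need to know neither $f$ nor its minimizer.

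### A. Related Works

The sequential mechanism is due to Ye, Cho and El Rouayheb [2], who developed it for genomic data from ideas in ON–OFF privacy [3]. They proved its privacy and the lower bound, and observed its window form on Markov chains. Our Lemmas 1 and 2 and inequality (7) are their short arguments, included in full.

We know of two earlier proofs that the mechanism meets the bound.

- In [2, Corollary 1], the release rate is written as an average of conditional minima over output histories. An appendix then proves that a minimizer of $P^t(\cdot,x)$ remains a minimizer after conditioning on any history.
- In [1, Appendix C], a Bayes recursion for the conditional law of $X_t$ is derived and solved by induction. A second induction evaluates the normalizing constants.

The SST-mechanism has a separate proof in [1]. It uses the Aldous–Diaconis construction [4] and its known distribution, the strong Markov property, and the lower bound of [2]. The later paper [5] treats a different problem, with local mechanisms and nonzero leakage.

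Our argument adapts a classical idea: a stopping rule is optimal if it has a *halting state*. See Diaconis and Fill [6], Lovász and Winkler [7], and [8, Chapter 6]. To our knowledge, it has not been used before for this privacy problem.

### B. Contributions

*Optimality without recursion.* Lemma 3, whose proof is a single choice of a minimizer, replaces both the minimizer-preservation argument of [2] and the recursion of [1]. The optimal distortion and the window distribution follow at once.

*One proof for both mechanisms.* On transitively invariant chains, we show that the SST-mechanism is the SMR-mechanism. It therefore needs no privacy or optimality proof of its own, and no result about strong stationary times is used.

We also reprove the spectral bound of [1], with a smaller constant. Theorems 1–4 are numbered as in [1], and their proofs use only elementary probability and linear algebra.

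## II. Problem Setting

Let $X_0,\dots,X_N$ be a Markov chain with transition matrix $P$ on a finite set $\mathcal X$, with $|\mathcal X|\ge2$. Write $\mathbb P_u$ for probability when $X_0=u$. A *mechanism* is any channel that maps $X_{[0:N]}$ to a sequence $Y=Y_{[0:N]}$ with $Y_t\in\{X_t,\ast\}$. Its *distortion* is

$$D(Y)=\mathbb E\big[d_H(X_{[0:N]},Y_{[0:N]})\big]=\sum_{t=0}^N\mathbb P(Y_t=\ast).$$

A mechanism is *private* if the law of $Y$ under $\mathbb P_u$ is the same for all $u$. It is *optimal* if it has the least distortion among private mechanisms.

Privacy implies $I(X_0;Y)=0$ for every law of $X_0$, and the two conditions are equivalent when $X_0$ has full support. Full support is implicit in the optimality claims of [1], since a constant $X_0$ would require no erasures. Section VI covers smaller supports.

For $0\le t\le N$, put

$$m_t(x)=\min_{u\in\mathcal X}P^t(u,x),\qquad \alpha_t=\sum_{x\in\mathcal X}m_t(x).$$

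Thus $\alpha_t$ is the Doeblin coefficient of $P^t$ (see [9]), and $\alpha_0=0$. Both mechanisms below use i.i.d. variables $U_0,\dots,U_N$, uniform on $(0,1)$ and independent of the chain. We read $0/0$ as $1$.

## III. Background on Strong Stationary Times and Halting States

This section explains where the idea comes from. The proofs do not depend on it.

**Definition 1.** Let the chain start at $u$ and have stationary distribution $\pi$. A randomized stopping time $\tau$ is a *strong stationary time* if $X_\tau$ has law $\pi$ and is independent of $\tau$. A state $x$ is *halting* for $\tau$ if $X_t=x$ implies $\tau\le t$.

Every SST satisfies

$$\mathbb P_u(\tau\le t)\,\pi(x)=\mathbb P_u(\tau\le t,\,X_t=x)\le P^t(u,x),$$

with equality when $x$ is halting. An SST with a halting state is therefore stochastically smallest, and one sees this without computing its distribution.

**Example 1.** Let a binary chain change state with probability $p\in(0,1/2)$ at each step. At each time $t\ge1$, stop if $X_t\ne X_0$, and otherwise stop with probability $p/(1-p)$. Each step then stops at each of the two states with probability $p$, so this is an SST. The state $1-X_0$ is halting. Both mechanisms below reduce to this rule for this chain.

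The classical argument fixes the starting state and looks for a halting state. We will fix the pair $(t,x)$ and look for a starting state.

## IV. Main Results

### A. SST-mechanism for transitively invariant chains

Let $P$ be irreducible and aperiodic with stationary distribution $\pi$, and put $a_t^u=\min_xP^t(u,x)/\pi(x)$. Given $X_0=u$, the Aldous–Diaconis rule stops at the first time $\tau=t\in\{1,\dots,N\}$ at which

$$U_t\le\frac{a_t^u-a_{t-1}^u}{P^t(u,X_t)/\pi(X_t)-a_{t-1}^u}.\tag{1}$$

Set $\tau=N+1$ if there is no such time. The **SST-mechanism** erases $X_t$ exactly when $t<\tau$.

**Definition 2.** The chain is *transitively invariant* if some group $G$ acts transitively on $\mathcal X$ with $P(gx,gy)=P(x,y)$ for all $g\in G$ and $x,y\in\mathcal X$.

**Theorem 1 (SST-Mechanism).** *For an irreducible, aperiodic, transitively invariant chain, the SST-mechanism almost surely coincides with the SMR-mechanism defined below. It is private and optimal, and for every $u\in\mathcal X$,*

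$$D(Y)=N+1-\sum_{t=0}^N|\mathcal X|\min_xP^t(u,x).\tag{2}$$

The formula in [1] has $N$ in place of $N+1$. This is a misprint: the proof there sums over $N+1$ positions, and for $N=0$ the distortion is $1$.

### B. SMR-mechanism for general chains

Let $H_t=Y_{[0:t-1]}$ be the output history, with $H_0$ empty. Define, successively for $t=0,\dots,N$,

$$q_t(u,x,h)=\frac{\min_{w\in\mathcal X}\mathbb P_w(X_t=x\mid H_t=h)}{\mathbb P_u(X_t=x\mid H_t=h)}.\tag{3}$$

The **SMR-mechanism** sets $Y_t=X_t$ if $U_t\le q_t(X_0,X_t,H_t)$, and $Y_t=\ast$ otherwise. Lemma 1 shows that (3) is defined for every history that can occur.

**Theorem 2 (SMR-Mechanism).** *For every finite Markov chain, the SMR-mechanism is private and optimal, and*

$$D(Y)=\sum_{t=0}^N(1-\alpha_t).\tag{4}$$

**Theorem 3 (Window Interpretation).** *There is a random variable $T\in\{1,\dots,N+1\}$, independent of $X_0$, such that almost surely the SMR-mechanism erases $X_t$ exactly when $t<T$. With the convention $\alpha_{N+1}=1$,*

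$$\mathbb P(T=t)=\alpha_t-\alpha_{t-1},\qquad 1\le t\le N+1.\tag{5}$$

The statement in [1] that $T$ does not depend on $X_0$ must be read as statistical independence. The rule that generates $T$ does consult $X_0$, as Example 1 shows.

**Theorem 4.** *Let $P$ be irreducible and aperiodic. Put $\pi_{\min}=\min_x\pi(x)$ and $\hat P(x,y)=\pi(y)P(y,x)/\pi(x)$, and let $\lambda$ be the second largest eigenvalue of $P\hat P$, counted with multiplicity. The optimal distortion satisfies*

$$D(Y)\le\frac{\sqrt{|\mathcal X|-1}}{\sqrt{\pi_{\min}}\,(1-\sqrt\lambda)}\le\frac{|\mathcal X|}{2\sqrt{\pi_{\min}}\,(1-\sqrt\lambda)},\tag{6}$$

*where both bounds are read as $+\infty$ if $\lambda=1$.*

The right-hand bound is the one in [1]. The proof is in the Appendix.

## V. Proof of Theorems

Throughout this section, $Y$ is the output of the SMR-mechanism and $\ast^t$ is the history consisting of $t$ erasures.

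### A. Proof of Theorems 2 and 3

**Lemma 1.** *The SMR-mechanism is well defined and private.*

*Proof.* Suppose that $H_t$ has the same law under every $\mathbb P_u$, as it does for $t=0$. Then a possible history $h$ is possible from every start, so (3) is defined, and

$$\mathbb P_u(Y_t=x\mid H_t=h)=\min_w\mathbb P_w(X_t=x\mid H_t=h),\qquad x\in\mathcal X.$$

The right side does not involve $u$, and the remaining probability goes to $\ast$. So $H_{t+1}$ also has the same law under every $\mathbb P_u$. By induction, so does $H_{N+1}=Y$. ∎

**Lemma 2.** *Almost surely, $Y_t=\ast$ implies $H_t=\ast^t$.*

*Proof.* Let $h$ be a possible value of $H_t$ that ends in a symbol $y\ne\ast$. The event $\{H_t=h\}$ is determined by $X_{[0:t-1]}$ and $U_{[0:t-1]}$, and it forces $X_{t-1}=y$. By the Markov property, $\mathbb P_w(X_t=x\mid H_t=h)=P(y,x)$ for all $w$. Hence $q_t(u,x,h)=1$, and a release is always followed by a release. ∎

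The next lemma is the new step.

**Lemma 3 (Halting).** *For every $0\le t\le N$ and $x\in\mathcal X$, there is a state $v$ with $\mathbb P_v(X_t=x,\,Y_t=\ast)=0$.*

*Proof.* By Lemma 2, an erasure at time $t$ can follow only the history $\ast^t$. If that history has probability zero, any $v$ will do. Otherwise choose $v$ to minimize $\mathbb P_v(X_t=x\mid H_t=\ast^t)$. Then $q_t(v,x,\ast^t)=1$, so from $v$ the value $x$ is not erased after that history either. ∎

*Proof of Theorem 2.* Privacy is Lemma 1. The output $Z$ of any private mechanism satisfies, for all $t$, $x$ and $u$,

$$\mathbb P(Z_t=x)=\mathbb P_u(Z_t=x)\le\mathbb P_u(X_t=x)=P^t(u,x).\tag{7}$$

By Lemma 3, equality holds when $Z=Y$ and $u=v$. Minimizing over $u$ therefore gives

$$\mathbb P(Z_t=x)\le m_t(x)=\mathbb P(Y_t=x).\tag{8}$$

Summing over $x$ yields $\mathbb P(Z_t=\ast)\ge1-\alpha_t=\mathbb P(Y_t=\ast)$. Summing over $t$ proves optimality and (4). ∎

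*Proof of Theorem 3.* Let $T$ be the time of the first release, or $N+1$ if there is none. By Lemma 2, the erased positions are exactly those before $T$. Since $T$ is a function of $Y$, it is independent of $X_0$. By (8), $\mathbb P(T\le t)=\mathbb P(Y_t\ne\ast)=\alpha_t$ for $0\le t\le N$. This gives (5), and $T\ge1$ because $\alpha_0=0$. ∎

### B. Proof of Theorem 1

We first read off the release probabilities from (8). For $1\le t\le N$, privacy and the Markov property give

$$\mathbb P_u(T\le t,\,X_t=x)=m_t(x),$$

$$\mathbb P_u(T<t,\,X_t=x)=\sum_{y\in\mathcal X}\mathbb P_u(Y_{t-1}=y)P(y,x)=(m_{t-1}P)(x).$$

Hence, whenever the conditioning event has positive probability,

$$q_t(u,x,\ast^t)=\mathbb P_u(T=t\mid T\ge t,\,X_t=x)=\frac{m_t(x)-(m_{t-1}P)(x)}{P^t(u,x)-(m_{t-1}P)(x)}.\tag{9}$$

Now use transitive invariance. The stationary distribution is unique, so it is $G$-invariant and hence uniform. Applying $g\in G$ to each path shows that $P^t(gu,gx)=P^t(u,x)$. By transitivity, the smallest entry of $P^t$ thus occurs in every row and every column. Consequently, for all $u$,

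$$a_t^u=|\mathcal X|\min_xP^t(u,x)=\alpha_t\qquad\text{and}\qquad m_t=\alpha_t\pi.\tag{10}$$

Substitute (10) into (9), use $\pi P=\pi$, and divide the numerator and denominator by $\pi(x)$. The result is exactly the threshold in (1).

Both mechanisms erase $X_0$, and they then apply the same test to $U_t$ until it first succeeds. So $\tau=T$ almost surely, and by Theorem 3 their outputs agree. Theorem 2 gives privacy and optimality, and (10) turns (4) into (2). ∎

## VI. Discussion and Conclusion

For any source, rule (3) releases $x$ with certainty from some starting state, but that state may vary with the history. For a Markov source only one history permits an erasure, so a single starting state serves for all histories. This is why the greedy rule is globally optimal.

The proof of Theorem 2 does not use time homogeneity. For an inhomogeneous chain, read $P^t(u,x)$ as $\mathbb P_u(X_t=x)$ and use the transition matrix of step $t$ in Lemma 2. The proof is also unchanged if all starting states, including those in (3) and in the definition of $m_t$, range over a given nonempty subset of $\mathcal X$. Taking this subset to be the support of $X_0$ gives the optimum under $I(X_0;Y)=0$ for an arbitrary initial law.

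## References

[1] F. Ye, Z. Liu, P. Parag, and S. El Rouayheb, "Perfect privacy and strong stationary times for Markovian sources," in *Proc. IEEE Int. Symp. Inf. Theory*, 2026. arXiv:2601.16857.

[2] F. Ye, H. Cho, and S. El Rouayheb, "Mechanisms for hiding sensitive genotypes with information-theoretic privacy," *IEEE Trans. Inf. Theory*, vol. 68, no. 6, pp. 4090–4105, 2022. arXiv:2007.05139.

[3] F. Ye, C. Naim, and S. El Rouayheb, "ON-OFF privacy in the presence of correlation," *IEEE Trans. Inf. Theory*, vol. 67, no. 11, pp. 7438–7457, 2021.

[4] D. Aldous and P. Diaconis, "Strong uniform times and finite random walks," *Adv. Appl. Math.*, vol. 8, no. 1, pp. 69–97, 1987.

[5] L. Massny, R. Bitar, F. Ye, and S. El Rouayheb, "The right to be forgotten under correlation: Privacy–utility tradeoffs," arXiv:2610.17088, 2026.

[6] P. Diaconis and J. A. Fill, "Strong stationary times via a new form of duality," *Ann. Probab.*, vol. 18, no. 4, pp. 1483–1522, 1990.

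[7] L. Lovász and P. Winkler, "Efficient stopping rules for Markov chains," in *Proc. 27th ACM Symp. Theory of Computing*, 1995, pp. 76–82.

[8] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society, 2017.

[9] A. Makur and J. Singh, "Doeblin coefficients and related measures," arXiv:2309.08475, 2023.

[10] J. A. Fill, "Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process," *Ann. Appl. Probab.*, vol. 1, no. 1, pp. 62–87, 1991.

## Appendix: Proof of Theorem 4

The proof in [1] quotes a total variation bound of Fill [10]. We apply the contraction argument behind that bound directly.

Work in $L^2(\pi)$, where $\hat P$ is the adjoint of $P$. The matrix $\hat PP$ is self-adjoint, positive semidefinite and stochastic, and it has the same eigenvalues as $P\hat P$. The constant functions are eigenvectors for its largest eigenvalue $1$. So if $f$ has mean zero under $\pi$, then

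$$\|Pf\|^2=\langle f,\hat PPf\rangle\le\lambda\|f\|^2,$$

and $Pf$ again has mean zero. Iterating with $f=\mathbf 1_{\{x\}}-\pi(x)$ gives, for all $u$,

$$\sqrt{\pi_{\min}}\,\big|P^t(u,x)-\pi(x)\big|\le\|P^tf\|\le\lambda^{t/2}\sqrt{\pi(x)(1-\pi(x))}.$$

For each $x$, take $u$ attaining $m_t(x)$. Summing over $x$ and applying the Cauchy–Schwarz inequality,

$$1-\alpha_t=\sum_x\big(\pi(x)-m_t(x)\big)\le\lambda^{t/2}\sqrt{\frac{|\mathcal X|-1}{\pi_{\min}}}.$$

Inserting this in (4) and summing the geometric series proves the first inequality in (6). The second holds because $2\sqrt{n-1}\le n$ for $n\ge1$. ∎

**Remark.** An irreducible aperiodic chain can have $\lambda=1$. An example is $X_t=(B_t,B_{t+1})$ for i.i.d. fair bits $B_t$, where $P$ preserves the norm of $f(a,b)=(-1)^a$. The distortion is still bounded independently of $N$. By the convergence theorem [8, Theorem 4.9], every finite irreducible aperiodic chain has constants $C>0$ and $\theta\in(0,1)$ with $|P^t(u,x)-\pi(x)|\le C\theta^t$ for all $t,u,x$. Then (4) is at most $C|\mathcal X|/(1-\theta)$.
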